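# State and Input Constrained Model Reference Adaptive Control Near the Feasibility Limit of the Known Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model reference adaptive control (MRAC) of linear time-invariant (LTI) plants under norm bounds on the state and the input. The uncertainty is matched and bounded, the input matrix is known, the state is measured, and unmatched disturbances have norm at most $\bar d$. We construct one adaptive controller that meets both constraints whenever *some* input, chosen with full knowledge of the disturbance-free plant, meets them with a design margin $\mu\in(0,1)$ satisfying $\mu\ge c\,\bar d^{1/\ell}$. Here $c$ depends only on known data, $\ell=\nu$ if $\nu\ge4$, and $\ell$ is any number above $(\nu+3)/2$ otherwise. The integer $\nu$ is the controllability index, or the state dimension if the plant is not controllable. With zero margin the condition is necessary, so it becomes exact as $\bar d\to0$. If the reference can be followed with the same margin, the tracking error tends to zero for square-integrable disturbances. An example shows that the exponent $1/\nu$ is optimal for each controllability index $\nu\ge4$. For disturbances of any size, a sequence of finite but large tests characterizes strict feasibility. We also correct and weaken the sufficient condition of Ghosh and Bhasin.

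## I. Introduction

A safety-critical controller must respect state and actuator limits from the first instant, even when the plant is uncertain. Classical MRAC handles the uncertainty but does not enforce the limits. Designs that enforce them need a feasibility condition, and a conservative condition rejects specifications that could have been met.

State constraints have been treated with barrier Lyapunov functions (BLFs) [2] and with adaptive versions of control barrier functions [3], [4]. These methods start from a barrier supplied by the designer. Input saturation in adaptive control is treated in [5].

Both constraints are handled by reference modification in [6], and by predictive control with tightened constraints or adaptive tubes in [7], [8]. These works give sufficient conditions. The finite game of Sadraddini and Belta [9] is complete for finite systems, but is shown only to be sufficient for continuous state spaces. Learning from short probing inputs appears in [10], and information-theoretic limits on safe adaptation in [11].

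The closest work is that of Ghosh and Bhasin [1]. They combine a BLF with a saturated MRAC under a condition, called C1, that allows for the worst admissible gain at the largest admissible state. C1 is not necessary. For unmatched disturbances it also needs a correction to be sufficient (Section IV).

This leaves open how much feasibility is lost because the plant is unknown. The contributions of this paper are as follows.

1. Under the structural assumptions of [1], we replace C1 by feasibility of the *true* plant with a margin of order $\bar d^{1/\ell}$. We also prove convergence of the tracking error for admissible references and square-integrable disturbances (Theorem 1). This result is informative when $\bar d$ is small.
2. For every $\bar d$, we give a necessary and sufficient test for strict feasibility over all causal controllers (Theorem 2). We also give an explicit condition that contains the corrected C1 (Proposition 1).
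3. We prove that a margin of order $\bar d^{1/\nu}$ can be unavoidable for each controllability index $\nu\ge2$ (Theorem 3). The exponent in Theorem 1 is therefore optimal for $\nu\ge4$, and arbitrarily close to optimal for $\nu=3$. We do not determine it for $\nu\le2$.

Several tools are borrowed. Smoothed polyhedral norms and the blending of a stabilizing motion with a reference come from Blanchini and Miani [12], [13]. Full actuation along the barrier gradient is the principle of [14], and the update law uses a variant of projection [15]. The main new step is a learning phase in which the probing amplitude and the look-ahead of the nominal input shrink together while the intervals double. It loses only a constant multiple of the margin lost on its first interval.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_+=\max\{s,0\}$. We write $B^\dagger=(B^\top B)^{-1}B^\top$. An $\varepsilon$-net of a set is a finite subset that comes within $\varepsilon$ of every point of the set.

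## II. Problem Formulation

Consider the plant and reference model
$$\dot x=Ax+Bu+d,\qquad \dot x_r=A_rx_r+B_rr, \tag{1}$$
with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. The matrix $A$ is unknown, while $B$ is known and has full column rank. The disturbance is measurable, with $\|d(t)\|\le\bar d$.

The reference model is known, $A_r$ is Hurwitz, $\|r(t)\|\le\bar r$ and $\|x_r(t)\|\le\bar X_r$. Fix positive definite $P,Q$ with $A_r^\top P+PA_r=-Q$. The tracking error is $e=x-x_r$.

**State Constraint:** $\|x(t)\|<\bar X$ for all $t\ge0$.

**Input Constraint:** $\|u(t)\|\le\bar U$ for all $t\ge0$.

**Assumption 1** (as in [1]). There are gains with $A+BK_x=A_r$ and $BK_r=B_r$, and $\|K_x\|\le\bar K_x$ for a known $\bar K_x$.

Put $A_K=A_r-BK$ and $\mathcal K_0=\{K:\|K\|\le\bar K_x\}$, so that $A=A_{K_x}$. The gain $K_r=B^\dagger B_r$ is known. The input that reproduces the reference is $u_r=K_xx_r+K_rr$, since $\dot x_r=Ax_r+Bu_r$.

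A *plan* for $K$ from $x$ is a pair $(z,w)$ with $w$ measurable, $\dot z=A_Kz+Bw$ and $z(0)=x$. For $\gamma\ge0$, its *cost* is
$$\sup_{s\ge0}\ e^{\gamma s}\max\{\|z(s)\|/\bar X,\ \|w(s)\|/\bar U\}.$$
Let $V_K^\gamma(x)$ be the infimum of the cost over all plans. Since $d=0$ is admissible, every controller that meets the constraints needs
$$V^0_{K_x}(x(0))\le1, \tag{2}$$
even if it knows $A$.

Let $\nu$ be the least integer for which $[B,A_rB,\dots,A_r^{\nu-1}B]$ has rank $n$, and put $\nu=n$ if there is none. Fix a real number $\ell$ with
$$\ell\ge\nu,\qquad 2\ell>\nu+3. \tag{3}$$
The *data* are $A_r,B,B_r,Q,\bar K_x,\bar X,\bar U,\bar X_r,\bar r,\ell$. The letter $C$ denotes positive constants that depend only on the data.

## III. Proposed Methodology

### A. Properties of Plans

Choose $\gamma_0\in(0,1]$ so that all eigenvalues of $A_r$ have real part below $-2\gamma_0$. For a matrix $\Delta$ with $n$ columns and $y\in\mathbb R^n$, define
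$$|\Delta|_y=\max_{0\le i<n}\|\Delta A_r^i\,[B\ \ y]\|.$$
This measures a gain error in the directions reachable from $y$. Note that $|\Delta|_0\le|\Delta|_y$ and $\|\Delta y\|\le|\Delta|_y$.

By the Cayley–Hamilton theorem, $e^{A_rs}$ is a combination of $I,\dots,A_r^{n-1}$ with coefficients bounded by $Ce^{-2\gamma_0s}$. Hence
$$\|\Delta A_r^ie^{A_rs}[B\ \ y]\|\le Ce^{-2\gamma_0s}|\Delta|_y,\qquad 0\le i\le n. \tag{4}$$
Suppose that $\dot y=A_ry+B\rho+d$ on $[t',t]$, with $\|\rho\|\le C$, and that $\|\Delta\|\le C$. Variation of constants then gives
$$|\Delta|_{y(t)}\le C\big(|\Delta|_0+e^{-2\gamma_0(t-t')}|\Delta|_{y(t')}+\bar d\big). \tag{5}$$

**Lemma 1.** Let $K,G\in\mathcal K_0$ and $0\le\gamma\le\gamma_0$.

(a) $V_K^\gamma$ is a norm, and $\|x\|/\bar X\le V_K^\gamma(x)\le C\|x\|$.

(b) $|V_K^\gamma(x)-V_G^\gamma(x)|\le C(1+\|x\|)\,|K-G|_x$.

(c) $V_K^\gamma\le(1+C\gamma)V_K^0$.

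(d) If $(z,w)$ is a plan for $G$ from $x$ of cost $\lambda$, and $\bar w$ is the mean of $w$ over $[0,h]$, then
$$V_G^\gamma\big(x+h(A_Gx+B\bar w)\big)\le(e^{-\gamma h}+Ch^2)\lambda.$$

*Proof.* (a) Plans can be added and scaled. The lower bound follows from $s=0$. The upper bound follows from the plan with $w=Kz$.

(b) It suffices to consider plans $(z,w)$ for $K$ of cost at most $C\|x\|$. Since $\dot z=A_rz+B(w-Kz)$, (4) gives
$$\|(G-K)z(s)\|\le C(1+\|x\|)\,|K-G|_x\,e^{-\gamma s}.$$
The pair $(z,w+(G-K)z)$ is a plan for $G$. This proves one inequality, and symmetry gives the other.

(c) Take a plan whose cost with weight zero is $\lambda$. Solve $\dot\zeta=A_r\zeta+\gamma e^{-\gamma s}z$ with $\zeta(0)=0$. Then $\|\zeta(s)\|\le C\gamma\lambda e^{-\gamma s}$, and $(e^{-\gamma s}z+\zeta,\ e^{-\gamma s}w+K\zeta)$ is a plan of cost at most $(1+C\gamma)\lambda$.

(d) The tail of the plan gives $V_G^\gamma(z(h))\le e^{-\gamma h}\lambda$. Since $\|\dot z\|\le C\lambda$, the displayed point is within $C\lambda h^2$ of $z(h)$. Apply (a). ∎

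### B. Saturated Controller Design for the Learning Phase

Let $\mu\in(0,1)$ be the design margin, and let $\kappa\in(0,\gamma_0)$ be the constant of Theorem 1 below. Put
$$\gamma=\kappa\mu,\qquad \tau=\kappa^2\mu,\qquad \beta=(2\ell-\nu)/3>1.$$
Let $J$ be the largest integer with $4^J\tau\le1$. For $0\le j\le J$, define
$$t_j=2^j\tau,\qquad a_j=\max\{2^{-\beta j},\sqrt\tau\},\qquad T_0=0,\quad T_{j+1}=T_j+t_j.$$
Learning ends at $T=T_{J+1}<2\sqrt\tau$. We have $a_0=1$, $a_{j-1}\le Ca_j$ and $a_J\le2\sqrt\tau$. Moreover,
$$t_j\le\sqrt\tau\le a_j,\qquad \sum_{j=0}^Ja_jt_j\le C\tau,\qquad \tau^\ell\le a_j^3t_j^\nu. \tag{6}$$
The second inequality uses $\beta>1$. The third follows from $a_j^3t_j^\nu\ge4^{-j(\ell-\nu)}\tau^\nu$ and $\tau\le4^{-j}$.

Offline, choose a $\tau^\ell$-net $\mathcal G$ of $\mathcal K_0$ and a $\tau$-net $\mathcal Z$ of the closed state ball. For each $(G,z_0)\in\mathcal G\times\mathcal Z$, store a plan of cost at most $V_G^\gamma(z_0)+\tau$.

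Start from any $G_0\in\mathcal G$. At time $T_j$, let $z_j\in\mathcal Z$ be nearest to $x(T_j)$. Let $\bar w_j$ be the mean over $[0,a_j]$ of the input stored for $(G_j,z_j)$. On $[T_j,T_{j+1})$, apply
$$u(t)=(1-a_j)\operatorname{sat}(\bar w_j)+a_j\bar U\,\pi\Big(\frac{t-T_j}{t_j}\Big). \tag{7}$$
Here $\operatorname{sat}$ is the Euclidean projection onto the input ball, and
$$\pi(\theta)=m^{-1/2}(\theta^n,\theta^{2n},\dots,\theta^{mn})^\top.$$
On the same interval, form
$$\varphi(t)=\int_{T_j}^tx,\qquad Y(t)=B^\dagger\Big[\int_{T_j}^t(A_rx+Bu)-x(t)+x(T_j)\Big].$$
The next model is the table entry with the best fit:
$$G_{j+1}\in\arg\min_{G\in\mathcal G}\int_{T_j}^{T_{j+1}}\|Y-G\varphi\|^2dt. \tag{8}$$

The next lemma shows that neither the initial state nor the constant part of (7) can cancel the probe.

**Lemma 2.** Let $a,t\in(0,1]$, $\|x(0)\|\le\bar X$ and $\|u_0\|\le\bar U$. Suppose that $\dot x=Ax+B(u_0+a\bar U\pi(s/t))$ for $s\in[0,t]$. For $c\in\mathbb R^n$, put $g(\theta)=c^\top\int_0^{t\theta}x(s)\,ds$. Then
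$$at^{\nu+1}|c^\top|_{x(0)}\le C\|g\|_{L^2(0,1)}.$$

*Proof.* Put $N=\|g\|_{L^2(0,1)}$ and $\chi_t(p)=\det(pI-tA)$. Write $c^\top\operatorname{adj}(pI-A)B=\sum_{i=1}^nb_i^\top p^{n-i}$. Differentiate the input-output equation of $c^\top x$ once, which removes $u_0$, and rescale time. This gives
$$\chi_t(\partial_\theta)\,g''=a\bar U\sum_{i=1}^nt^{i+1}b_i^\top\pi^{(n-i+1)}. \tag{9}$$

The $mn$ scalar functions $\pi_k^{(n-i+1)}$ are nonzero multiples of the distinct monomials $\theta^{(k-1)n+i-1}$. They therefore have a biorthogonal family in $C_c^\infty(0,1)$. Test (9) against this family and integrate by parts. The coefficients of $\chi_t$ are uniformly bounded, so $at^{i+1}\|b_i\|\le CN$.

Each $b_i^\top$ equals $c^\top A^{i-1}B$ plus a bounded combination of the terms with lower powers of $A$. Since $t\le1$, induction gives
$$at^{i+2}\|c^\top A^iB\|\le CN,\qquad 0\le i<n. \tag{10}$$
The identity
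$$A_r^i=A^i+\sum_{k<i}A^kBK_xA_r^{i-1-k} \tag{11}$$
shows that (10) also holds with $A_r$ in place of $A$. If $(A_r,B)$ is controllable, the indices $i<\nu$ give $at^{\nu+1}\|c\|\le CN$, which proves the claim.

Otherwise $\nu=n$. By (10), the exponential series and Cayley–Hamilton, $t^2\|c^\top e^{As}B\|\le CN/a$ for $s\le t$. So the forced part of $g$ is bounded by $CN/a$, and the free part $g_0$ has $L^2$ norm at most $CN/a$.

The free part solves $\chi_t(\partial_\theta)g_0'=0$. For monic linear equations with coefficients in a compact set, the initial data are bounded by a constant times the $L^2(0,1)$ norm, by compactness and uniqueness. Thus
$$t^{i+1}|c^\top A^ix(0)|=|g_0^{(i+1)}(0)|\le CN/a,\qquad i<n.$$
Together with (10) and (11), this proves the claim. ∎

### C. BLF-Based Design for Constraint Satisfaction and Tracking

For each $G\in\mathcal G$, store a norm $W_G$ that is smooth off the origin and satisfies
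$$V_G^\gamma\le W_G\le(1+\tau^2)V_G^\gamma. \tag{12}$$
To obtain one, approximate $V_G^\gamma$ by a finite maximum $\max_i|p_i^\top x|$, replace the maximum by $(\sum_i(p_i^\top x)^{2q})^{1/(2q)}$ with $q$ a large integer, and rescale.

For $t\ge T$, write $G=G_{J+1}$, $W=W_G$, $s=t-T$ and $\sigma=e^{-\gamma s}$. Let $(z,w)$ be the plan stored for $G$ and the point of $\mathcal Z$ nearest to $x(T)$. Define the auxiliary reference model
$$\dot x_m=A_rx_m+B\rho,\quad x_m(T)=x(T),\qquad \rho=w(s)-Gz(s)+(1-\sigma)K_rr, \tag{13}$$
and put $e_m=x-x_m$. The control is
$$u=\operatorname{sat}\big(v-\phi(W(x))B^\top\nabla W(x)\big),\qquad v=\hat Kx+\rho,\qquad \phi(\theta)=\frac{(\theta-b)_+}{1-\theta}, \tag{14}$$
with $b=1-\mu/2$. The barrier term is zero when $W(x)\le b$. For any $\Gamma>0$, the update law is
$$\dot{\hat K}=H-\gamma^{-2}\|H\|_F\big(\|\hat K-G\|_F-\gamma\big)_+(\hat K-G),\qquad H=-\Gamma B^\top Pe_mx^\top, \tag{15}$$
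with $\hat K(T)=G$.

The quantity $\|\hat K-G\|_F$ cannot increase when it is at least $2\gamma$, so it never exceeds $2\gamma$. The correction acts only when $\|\hat K-G\|_F>\gamma$. Hence, whenever $\|K^*-G\|_F\le\gamma$,
$$\operatorname{tr}\big[(\hat K-K^*)^\top(\dot{\hat K}-H)\big]\le0. \tag{16}$$

**Lemma 3.** Let $W$ be any norm that is smooth off the origin, and let $b\in(0,1)$. Suppose that on $[t',t'')$ we have $W(y)<1$ and
$$\dot y=Fy+g(t)+B\operatorname{sat}\big(v(t)-\phi(W(y))B^\top\nabla W(y)\big),$$
with $g$ and $v$ bounded. If, with $p=\nabla W(\hat y)$,
$$\sup_t\ \sup_{W(\hat y)=1}\big\{p^\top(F\hat y+g(t))-\bar U\|B^\top p\|\big\}<0, \tag{17}$$
then $\sup_tW(y(t))<1$.

*Proof.* Let $u$ be the saturated input, let $q=B^\top\nabla W(y)$, and let $u'$ minimize $q^\top u'$ over the input ball. The projection inequality gives
$$\phi\,q^\top(u-u')\le(u-u')^\top(v-u)\le\tfrac14\|v-u'\|^2.$$
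Let $-\varepsilon$ be the supremum in (17). Since $\nabla W(y)=\nabla W(y/W(y))$, for $W(y)>b$ we obtain
$$\dot W\le-\varepsilon+M(1-W)+\frac{(\|v\|+\bar U)^2}{4\phi(W)}$$
with some constant $M$. The right side is negative once $W$ exceeds a fixed level below one. ∎

**Theorem 1.** Let Assumption 1 and (3) hold. There is $\kappa>0$, depending only on the data, with the following property. Let $\mu\in(0,1)$ and $\Gamma>0$, and suppose that

**F1:** $\quad V_{K_x}^0(x(0))\le1-\mu\quad$ and $\quad\mu\ge\kappa^{-2}\bar d^{1/\ell}$.

Then the controller (7), (8), (13)–(15), which does not use $K_x$, has a unique global closed-loop solution for every admissible disturbance and reference. It ensures the following.

**P1:** $\|x(t)\|<\bar X$ for all $t\ge0$.

**P2:** $\|u(t)\|\le\bar U$ for all $t\ge0$.

**P3:** The tracking error is uniformly bounded, and all closed-loop signals are bounded.

**P4:** If also $\|x_r(t)\|\le(1-\mu)\bar X$ and $\|u_r(t)\|\le(1-\mu)\bar U$ for all $t$, then
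$$\limsup_{t\to\infty}\|e(t)\|\le C(\bar d+\Gamma^{-1/2}),$$
and $e(t)\to0$ whenever $d\in L^2$.

*Proof.* We have $\bar d\le\tau^\ell\le\tau=\kappa\gamma$ and $\gamma=\kappa\mu$. The proof uses finitely many inequalities of the forms $C\tau<\gamma$ and $C\gamma<\mu/2$. Choose $\kappa$ so that all of them hold. P2 is immediate from (7) and (14). Write $V=V_{K_x}^\gamma$, $\Delta_j=G_j-K_x$ and $x_j=x(T_j)$.

*Step 1: Model error.* Suppose that $\|x\|\le\bar X$ on $[T_j,T_{j+1}]$. By (1), $Y=K_x\varphi-B^\dagger\int_{T_j}^td$. Compare $G_{j+1}$ in (8) with the point of $\mathcal G$ nearest to $K_x$. This shows that the root mean square of $\Delta_{j+1}\varphi$ on the interval is at most $C\tau^\ell t_j$.

Removing the disturbance on this interval changes $\varphi$ by at most $C\bar dt_j^2$. Lemma 2, applied to each row of $\Delta_{j+1}$, and (6) give
$$|\Delta_{j+1}|_{x_j}\le\frac{C\tau^\ell}{a_jt_j^\nu}\le Ca_j^2.$$
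By (5), for $t\ge T_j$ and as long as $\|x\|\le\bar X$,
$$|\Delta_{j+1}|_{x(t)}\le Ca_j^2. \tag{18}$$

*Step 2: Safety during learning.* Suppose that $V(x(t))<1$ on $[0,T_j]$. Then $|\Delta_j|_{x_j}\le Ca_j^2$, by (18) if $j\ge1$ and by $a_0=1$ if $j=0$.

By Lemma 1(a),(b) and $\tau\le a_j^2$, the selected plan has cost at most $V(x_j)+Ca_j^2$. In particular, $\|\bar w_j\|\le(1+Ca_j^2)\bar U$, so (7) gives $\|u-\bar w_j\|\le Ca_j$.

Put $f=Ax_j+B\bar w_j$. The point $x_j+a_jf$ is within $Ca_j^2$ of $z_j+a_j(A_{G_j}z_j+B\bar w_j)$. Also $|\Delta_j|_{x_j+a_jf}\le Ca_j^2$, by (4) and $f=A_rx_j+B(\bar w_j-K_xx_j)$. Lemma 1(d),(a),(b) now yields
$$V(x_j+a_jf)\le V(x_j)+Ca_j^2.$$
Since $V$ is convex and $t_j\le a_j$,
$$V(x_j+\theta f)\le V(x_j)+C\theta a_j,\qquad 0\le\theta\le t_j.$$

The actual state satisfies $\|x(T_j+\theta)-x_j-\theta f\|\le C\theta(\theta+a_j+\bar d)\le C\theta a_j$. Hence $V(x(t))\le V(x_j)+Ca_jt_j$ on the interval, with $C$ independent of $j$. Lemma 1(c), F1 and (6) close the induction and give
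$$V(x(t))\le1-\mu+C\gamma<1,\qquad 0\le t\le T. \tag{19}$$

*Step 3: Safety after learning.* Put $\Delta=G-K_x$. By (18) and $a_J\le2\sqrt\tau$,
$$|\Delta|_{x(t)}\le C\tau \tag{20}$$
for $t\ge T$, as long as $\|x\|\le\bar X$. By (12), (19) and Lemma 1, both $W(x(T))$ and the cost of the plan in (13) are at most $1-\mu+C\gamma$.

On $\{W(x)<1\}$, the closed loop is measurable in time and locally Lipschitz in its state. It therefore has a unique maximal solution there. Along this solution $\|x\|<\bar X$, and $x_m$, $\hat K$ and $v$ are bounded.

We apply Lemma 3 with $F=A_G$ and $g=d+B\Delta x$, so that $\|g\|\le C\tau$. Let $W(\hat y)=1$ and $p=\nabla W(\hat y)$. Then $\|p\|\le C$, because $W$ is a norm bounded by $C\|\cdot\|$.

Take a plan for $G$ from $\hat y$ of cost at most $1+\tau^2$. Let $\bar w$ be its mean input on $[0,\tau]$, and put $f=A_G\hat y+B\bar w$. Convexity, (12) and Lemma 1(d) give
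$$\tau p^\top f\le W(\hat y+\tau f)-1\le-\gamma\tau+C\tau^2.$$
Since $\|\bar w\|\le(1+\tau^2)\bar U$, the supremum in (17) is at most $-\gamma+C\tau<0$. Thus $W(x)$ stays bounded away from one, and the solution is global. With (19) and $\|e\|\le\bar X+\bar X_r$, this proves P1 and P3.

*Step 4: The barrier and the saturation are inactive under the hypothesis of P4.* Applying (5) to $x_r$ gives $|\Delta|_{x_r(t)}\le C(\tau+e^{-2\gamma_0s})$. Since $1-\sigma\le\min\{1,\gamma s\}$,
$$(1-\sigma)|\Delta|_{x_r(t)}\le C\gamma. \tag{21}$$

Every tail of $(x_r,u_r)$ is a plan for $K_x$, so $V_{K_x}^0(x_r(t))\le1-\mu$. Both $V_G^\gamma(z(s))$ and $\|w(s)\|/\bar U$ are at most $\sigma(1-\mu+C\gamma)$. Define $\bar x=z+(1-\sigma)x_r$. Lemma 1, (12) and (21) give
$$W(\bar x)\le1-\mu+C\gamma,\qquad \|G\bar x+\rho\|=\|w+(1-\sigma)(u_r+\Delta x_r)\|\le(1-\mu+C\gamma)\bar U. \tag{22}$$
Moreover, $\dot{\bar x}=A_r\bar x+B\rho+\gamma\sigma x_r$ and $\|x_m(T)-\bar x(T)\|\le\tau$. Hence $\|x_m-\bar x\|\le C\gamma$ and $x_m-\bar x\to0$. Since $\bar x-x_r\to0$, also $x_m-x_r\to0$.

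As long as $u=v$,
$$\dot e_m=A_re_m+B(\hat K-G)x+B\Delta x+d,\qquad e_m(T)=0, \tag{23}$$
so $\|e_m\|\le C_1\gamma$, where $C_1$ depends only on the data. Conversely, $\|e_m\|\le2C_1\gamma$ implies $\|x-\bar x\|\le C\gamma$. Then (22) gives $W(x)<b$ and $\|v\|<\bar U$, so $u=v$. By continuity of $e_m$, we have $u=v$ for all $t\ge T$.

*Step 5: Convergence.* Let $\Pi$ be the orthogonal projector onto the controllable subspace of $(A_r,B)$, and put $K^*=G-\Delta\Pi$. By (20), $\|K^*-G\|_F\le C|\Delta|_0\le\gamma$. Equation (23) becomes
$$\dot e_m=A_re_m+B(\hat K-K^*)x+d^*,\qquad d^*=d+B\Delta(I-\Pi)x.$$
Here
$$(I-\Pi)x(t)=(I-\Pi)\Big[e^{A_rt}x(0)+\int_0^te^{A_r(t-\theta)}d(\theta)\,d\theta\Big].$$
Thus $\limsup\|d^*\|\le C\bar d$, and $d^*\in L^2$ if $d\in L^2$.

Let $L=\frac12e_m^\top Pe_m+\frac1{2\Gamma}\|\hat K-K^*\|_F^2$. By (16),
$$\dot L\le-\tfrac12e_m^\top Qe_m+e_m^\top Pd^*\le-C^{-1}\|e_m\|^2+C\|d^*\|^2.$$
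Since $\|\hat K-K^*\|_F\le3$, this implies $\dot L\le-C^{-1}L+C(\|d^*\|^2+\Gamma^{-1})$. Together with $x_m-x_r\to0$, it gives the ultimate bound in P4. If $d\in L^2$, then $e_m\in L^2$. Its derivative is bounded, so $e_m\to0$ by Barbalat's lemma, and hence $e\to0$. ∎

**Remark 1.** The controller searches finite tables at $O(\log(1/\tau))$ instants and is an explicit feedback afterwards. The tables grow exponentially with the dimension, and we have not evaluated $\kappa$ numerically.

## IV. Feasibility Analysis

The first inequality in F1 differs from the necessary condition (2) only by the margin. It involves the true gain, and it remains valid when either constraint is relaxed.

**Remark 2.** This inequality can be checked offline to any accuracy. Write $w=Kz+\rho$, and take $\rho$ constant on steps of length $\varepsilon$ and zero after $S=\varepsilon\lceil\varepsilon^{-2}\log(1/\varepsilon)\rceil$. Minimizing the cost at the step points of $[0,2S]$ is a finite second-order cone program. Its value is within $O(\varepsilon)$ of $V_K^0(x(0))$.

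Indeed, Lemma 1(c) supplies an $O(\varepsilon)$-optimal plan that decays like $e^{-\varepsilon s}$. Because $A_r$ is Hurwitz, truncating and averaging its $\rho$ changes $z$ by $O(\varepsilon)$ and leaves $w$ within $O(\varepsilon)$ of its former step means. Conversely, bounds at the step points extend to all times with error $O(\varepsilon)$. Lemma 1(b) reduces a set of gains to a finite net.

When $\bar d$ is large, F1 cannot hold. The following test applies to every $\bar d$. It uses the parameter-set construction of [9]. Its completeness proof follows the ideas of robust abstraction [16] and of control with a guide [17].

In Theorems 2 and 3, a *controller* is any deterministic causal feedback with $\|u\|\le\bar U$ whose closed loop has a unique forward solution for each $K\in\mathcal K_0$ and each bounded measurable disturbance.

Fix the reference, an initial state with $\|x(0)\|<\bar X$, and a nonempty set $\mathcal K\subseteq\mathcal K_0$ of possible gains. Call the problem *strictly feasible* if, for some $\varepsilon>0$, one controller keeps $\|x\|\le\bar X-\varepsilon$ for all $K\in\mathcal K$ and all $\|d\|\le\bar d+\varepsilon$. Put
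$$\bar A=\|A_r\|+\|B\|\bar K_x,\quad M=\bar A\bar X+\|B\|\bar U+\bar d+1,\quad M_1=3+\bar A(M+1)+\|B\|\bar X.$$

For $h\in(0,1]$, take $h$-nets $\mathcal G_h$ of $\mathcal K$ and $\mathcal U_h$ of the input ball. Take an $h^2$-net $\mathcal Z_h$ of the closed state ball that contains $x(0)$. A *position* is a pair $(z,\mathcal H)$ with $z\in\mathcal Z_h$ and $\emptyset\ne\mathcal H\subseteq\mathcal G_h$. Its *successors* under $u\in\mathcal U_h$ are the positions $(z',\mathcal H')$ with
$$\mathcal H'=\big\{G\in\mathcal H:\ \|(z'-z)/h-A_Gz-Bu\|\le\bar d+M_1h\big\}. \tag{24}$$

First delete all positions with $\|z\|\ge\bar X-(M+2)h$. Then repeatedly delete each position at which every input has a deleted successor. The test *passes* if $(x(0),\mathcal G_h)$ survives.

**Theorem 2.** For every $\bar d\ge0$, the following are equivalent:

(i) The problem is strictly feasible.

(ii) The test passes for some $h$.

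(iii) The test passes for all sufficiently small $h$.

A passing test supplies a sampled controller with finite memory that ensures P1–P3 for every $K\in\mathcal K$.

*Proof.* Clearly (iii) implies (ii).

*(ii) implies (i).* At each surviving position, hold for time $h$ an input all of whose successors survive. Then round the measured state to $\mathcal Z_h$ and update $\mathcal H$ by (24). If this does not give a surviving position, apply $u=0$ thereafter.

Let $\|d\|\le\bar d+h$, and let $G\in\mathcal G_h$ be within $h$ of the true gain. Suppose that $(z_k,\mathcal H_k)$ survives, $\|x(kh)-z_k\|\le h^2$ and $G\in\mathcal H_k$. Since $\|\dot x\|\le M$ in the state ball, $\|x\|<\bar X-h$ throughout the step. The residual of $G$ in (24) is at most
$$(\bar d+h)+2h+\bar A(M+1)h+\|B\|\bar Xh=\bar d+M_1h.$$
So $G$ is retained and the next position survives. Induction proves (i) with $\varepsilon=h$, and P1–P3 follow.

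*(i) implies (iii).* Suppose that the test fails for $h$, and fix any controller. We construct a trajectory step by step. The $O(h)$ bounds below do not depend on the controller or on the number of steps.

Let $\bar u_k$ be the mean input on $[(k-1)h,kh]$, with $\bar u_0=0$, and let $u_k\in\mathcal U_h$ be nearest to it. Start at $(x(0),\mathcal G_h)$. Unless the current position was deleted at the outset, choose a successor $(z_{k+1},\mathcal H_{k+1})$ under $u_k$ that was deleted earlier. On $[kh,(k+1)h)$, run the controller on
$$\dot x=A_rx+Bu+\omega_k,\qquad \omega_k=(z_{k+1}-z_k)/h-A_rz_k-Bu_k.$$
After finitely many steps, say $N$, we have $\|z_N\|\ge\bar X-(M+2)h$.

Let $\bar z$ interpolate the $z_k$ linearly. By (24), $\|z_{k+1}-z_k\|=O(h)$. Put $\bar u=\bar u_k$ on step $k$, and $I(t)=\int_0^t(u-\bar u)$. Then $I(kh)=h\bar u_k$, so $I=O(h)$. The function $y=x-\bar z-BI$ satisfies $y(0)=0$ and
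$$\dot y=A_r(x-z_k)+B(\bar u_k-u_k)=A_ry+O(h).$$
Since $A_r$ is Hurwitz, $x-\bar z=O(h)$.

Choose $G\in\mathcal H_N$. The constructed trajectory is the closed-loop trajectory of the plant $A_G$ under the disturbance
$$d=\omega_k+BGx=\big[(z_{k+1}-z_k)/h-A_Gz_k-Bu_k\big]+BG(x-z_k).$$
Since $G$ lies in every $\mathcal H_k$, we have $\|d\|\le\bar d+O(h)$. But $\|x(Nh)\|\ge\bar X-O(h)$. For small $h$ this contradicts (i). ∎

The number of positions is exponential in $|\mathcal G_h|$, so the test is exact but expensive.

### Special Case 1: No disturbance

If $\bar d=0$, Theorem 1 allows every $\mu\in(0,1)$. Let $\mathcal K\subseteq\mathcal K_0$ be compact. One adaptive controller meets the constraints for all of $\mathcal K$ if $\max_{K\in\mathcal K}V_K^0(x(0))<1$. If the maximum exceeds one, some plant in $\mathcal K$ is infeasible even when known. Apart from the boundary case, uncertainty therefore costs no feasibility.

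### Special Case 2: A fixed ellipsoidal barrier

Suppose that $\|x_r\|\le\bar X_a<\bar X$ and $\|K_r\|\le\bar K_r$. Put $\xi=\bar X-\bar X_a$ and $\eta=\lambda_{\min}(Q)/(2\lambda_{\max}(P)\|B\|)$. The condition in [1, Theorem 1] is
$$\bar U>\bar X(\bar K_x-\eta)+\eta\bar X_a+\bar K_r\bar r+\bar d/\|B\|. \tag{C1}$$

As stated, it is not sufficient. The plant simulated in [1] has $\dot x_1=x_2+d_1$. If $d_1\equiv\bar d>\bar X$, then $\dot x_1\ge\bar d-\bar X$ while the state constraint holds. Every input therefore violates the constraint, although C1 holds for large $\bar U$. The proof in [1] bounds $\|u-v\|$ by an expression that can be negative, where its positive part is needed.

Let $W(e)^2=e^\top Pe/(\lambda_{\min}(P)\xi^2)$. The set $W<1$ is the domain of the BLF in [1].

**Proposition 1.** Suppose that $W(e(0))<1$ and
$$\sup_{t\ge0,\ W(e)=1}\big\{e^\top P(Ae-Bu_r(t))+\bar d\|Pe\|-\bar U\|B^\top Pe\|\big\}<0. \tag{25}$$
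Then, for any bounded measurable $v$ and any $b\in(0,1)$, the input $u=\operatorname{sat}(v-\phi(W(e))B^\top\nabla W(e))$ ensures P1–P3 and $\|e(t)\|<\xi$.

With $\xi_0=\xi\sqrt{\lambda_{\min}(P)/\lambda_{\max}(P)}$, condition (25) holds if
$$\eta s>\bar d/\|B\|+\big(\bar K_x(s+\bar X_a)+\bar K_r\bar r-\bar U\big)_+\qquad\text{for all }s\in[\xi_0,\xi]. \tag{26}$$

*Proof.* The error satisfies $\dot e=Ae+(d-Bu_r)+Bu$, and $\nabla W(e)$ is a fixed positive multiple of $Pe$ on $W=1$. Lemma 3 gives the first claim.

On $W=1$ we have $s=\|e\|\in[\xi_0,\xi]$. Since $Ae-Bu_r=A_re-B(K_x(e+x_r)+K_rr)$, the expression in (25) is at most
$$\lambda_{\max}(P)\|B\|\,s\,\Big[-\eta s+\bar d/\|B\|+\big(\bar K_x(s+\bar X_a)+\bar K_r\bar r-\bar U\big)_+\Big].$$
By (26) and compactness, this is uniformly negative. ∎

Condition (26) is the corrected C1. When $\bar K_x\ge\eta$, it is equivalent to C1 together with $\bar d<\eta\|B\|\xi_0$.

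## V. Analytical Example

We now show that the margin in F1 cannot be removed. Let $\nu\ge2$, $x=(\zeta_1,\dots,\zeta_\nu,y)$ and $u=(u_1,u_2)$. Without disturbance, the plant is
$$\dot\zeta_i=-\zeta_i+\zeta_{i+1}\ \ (i<\nu),\qquad \dot\zeta_\nu=-\zeta_\nu+u_1,\qquad \dot y=y+\vartheta2^\nu\zeta_1+u_2, \tag{27}$$
where $\vartheta\in[-1,1]$ is unknown.

Let $A_r$ have the same $\zeta$-dynamics and last equation $\dot y=-y$. Take $B_r=B$ and the zero reference. Assumption 1 holds with $\bar K_x=2^\nu+2$, and the controllability index is $\nu$. Set $\bar U=1$ and $\bar X=2^{\nu+3}$.

**Theorem 3.** For sufficiently small $\bar d>0$, put $\mu=\bar d^{1/\nu}/20$, and start (27) at $\zeta=0$, $y=y_0=\sqrt2(1-2\mu)$.

(a) Each of the plants $\vartheta=\pm1$ has a linear feedback that keeps $\|x\|\le(1-\mu)\bar X$ and $\|u\|\le(1-\mu)\bar U$ under all admissible disturbances.

(b) For every controller, the state is unbounded for one of these two plants and some admissible disturbance.

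*Proof.* Put $\omega=y+\vartheta\sum_{i=1}^\nu2^{\nu-i}\zeta_i$. Differentiation gives
$$\dot\omega=\omega+\vartheta u_1+u_2+\delta,\qquad |\delta|\le2^\nu\|d\|. \tag{28}$$
Since $\nu\ge2$, for small $\bar d$ we have $\mu\le0.04$, $2^\nu\bar d\le\mu$ and $\nu\bar d\le1$. In particular, $y_0>1.3$.

(a) Apply $u=-\frac12(1+\mu)\,\omega\,(\vartheta,1)^\top$. Then $\dot\omega=-\mu\omega+\delta$, so $|\omega|\le y_0$. Hence $\|u\|\le(1+\mu)(1-2\mu)\le1-\mu$. The stable chain gives $|\zeta_i|\le1+\nu\bar d\le2$, and so $|y|\le2^{\nu+1}$. Thus $\|x\|\le2^{\nu+2}\le(1-\mu)\bar X$.

(b) Run the controller with $\vartheta=0$ and $d=0$ until $t^*=10\mu=\bar d^{1/\nu}/2$. Since $|u_1|\le1$, we have $|\zeta_1(t)|\le t^\nu$, so $2^\nu|\zeta_1|\le\bar d$ on $[0,t^*]$. The same trajectory therefore arises for each of $\vartheta=\pm1$, under the admissible disturbance $-\vartheta2^\nu\zeta_1$ in the last equation.

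Along this trajectory $\dot y\ge y-1\ge0.3$, so
$$y(t^*)\ge\sqrt2+(3-2\sqrt2)\mu>\sqrt2.$$
For one of the two signs, $\omega(t^*)\ge y(t^*)$. Choose that plant and set $d=0$ after $t^*$. By (28), $\dot\omega\ge\omega-\sqrt2$, so $\omega\to\infty$. ∎

Thus, for $\nu\ge4$, the worst-case margin needed for not knowing the plant has exact order $\bar d^{1/\nu}$.

The example also shows what F1 gains. Take $\bar d=0$ and $1<y_0<\sqrt2$. The feedback in (a) shows that both plants $\vartheta=\pm1$ satisfy F1 for some $\mu>0$. By Theorem 1, one controller regulates both within the constraints. The midpoint plant $\vartheta=0$ diverges under every admissible input. No condition that certifies a whole convex set of gains, as (26) does, can therefore cover both plants at these initial states.

## VI. Conclusion

For LTI plants with bounded matched uncertainty and a known input matrix, an adaptive controller can meet state and input constraints whenever the true plant is feasible with a margin of order $\bar d^{1/\ell}$. This order is optimal for controllability indices of at least four. References that can be followed with the same margin are tracked asymptotically under square-integrable disturbances. For disturbances of any size, a sequence of finite tests characterizes strict feasibility. The optimal exponent for indices one and two remains open here, as does an implementation that avoids large tables.
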